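# The Price of Greed in Information-Maximizing Feedback Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an information-maximizing feedback encoder loses by minimizing the MMSE one step at a time. Xu showed that, on a class of symmetric discrete channels, the step-by-step minimizer is posterior matching. We compare its MMSE after $n$ channel uses with the least MMSE among all information-maximizing encoders, for real sources with a continuous distribution function and finite variance. For $k$-ary symmetric channels and $n\ge2$, the worst ratio over sources and over crossover probabilities in $(0,1-1/k)$ is $\Theta(k^{n-1}/n)$, with absolute constants. The loss can be exponential even when the channel and the source are fixed: we construct a large-alphabet channel in Xu's class on which posterior matching has a strictly suboptimal MMSE exponent for every such source of bounded support. In contrast, on a fixed binary symmetric channel with crossover probability $p\in(0,1/2)$, the ratio is bounded uniformly over sources and horizons. The best such bound is $p^{-1+o(1)}$ as $p\to0$.

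## 1 Introduction

The posterior matching scheme of Shayevitz and Feder [1], which generalizes Horstein's scheme [2], is one of many feedback encoders that maximize the mutual information between a real source and the channel outputs. Xu [3] recently identified what sets it apart. On a class of channels that includes the $k$-ary symmetric and erasure channels, it is essentially the only information-maximizing encoder that minimizes the MMSE after the next channel use, given the past. This is a greedy guarantee. We ask how far it extends to the MMSE after $n$ uses.

Call the ratio of the MMSE of posterior matching to the least MMSE among information-maximizing encoders the *price of greed*. We consider sources with a continuous distribution function and finite variance. On erasure channels the price is easily seen to be $1$. For other channels we prove three results.

- On $k$-ary symmetric channels, the worst price at horizon $n\ge2$ is $k^{n-1}/n$ up to absolute constants (Theorem 1). The worst case is over sources and over crossover probabilities in $(0,1-1/k)$.
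- There is a fixed channel satisfying all of Xu's conditions on which the price grows exponentially in $n$ for every source of bounded support (Theorem 2). The better encoder does not need to know $n$.
- On the binary symmetric channel (BSC) with a fixed crossover probability $p\in(0,1/2)$, the price is bounded over all sources and horizons. Its supremum is $p^{-1+o(1)}$ as $p\to0$ (Theorem 3).

Operationally, an information-maximizing encoder can increase the posterior probability of a set by a factor of at most $k$ per step. A greedy step can therefore leave a wrong hypothesis too small to fill an input symbol in the time that remains. It can be better to leave more doubt, in an amount that later steps remove cleanly. Both constructions use this idea.

The closest earlier work besides [3] is that of Chung, Sadler, Zheng and Hero [4, Proposition 1]. They proved greedy optimality for the BSC and pointed out that optimality at a fixed horizon does not follow. For entropy loss, Jedynak, Frazier and Sznitman [5] showed that greedy policies are optimal at every horizon. Burnashev and Zigangirov [6] and Waeber, Frazier and Henderson [7] gave exponential upper bounds on the error of bisection schemes. The one-step noiseless problem is quantization with a specified output distribution [8]. We know of no earlier determination of the price of greed for MMSE on channels that make errors.

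## 2 Problem statements

A *source* is a real random variable $W$ with a continuous CDF $F$ and finite variance. An encoder $\varphi$ sends $X_t=\varphi_t(W,Y^{t-1})\in\{0,\dots,k-1\}$ through a discrete memoryless channel of capacity $C$. Let $\Phi_n$ be the set of encoders with $I(W;Y^n)=nC$. Write $\pi_t$ for the posterior law of $W$ given $Y^t$, $\mu_t$ for its mean, and
$$D_t=\mathrm{mmse}(W\mid Y^t)=\mathbb E\,\mathrm{Var}(\pi_t).$$

Theorem 3 of [3] assumes three conditions:

1. the rows of the channel are linearly independent;
2. the capacity-achieving input is uniform;
3. the matrix $\boldsymbol K(i,j)=\sum_yP(y|i)P(y|j)/P_Y^*(y)$ is constant on its diagonal and constant off it, where $P_Y^*$ is the capacity-achieving output law.

Every channel below has distinct rows and is invariant under all input permutations, up to a permutation of the outputs. This gives conditions 2 and 3. It also makes the Gram matrix $\boldsymbol K$ positive definite, which gives condition 1.

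All rows have the same entropy, so $\varphi\in\Phi_n$ exactly when the outputs are i.i.d. with law $P_Y^*$. By condition 1, this means that at every history the encoder divides $\mathbb R$ into $k$ cells, each of posterior mass $1/k$ (see also [3, Theorems 1 and 2]). Every posterior is again a source. In particular it has no atoms, so the mass of a set can be distributed among the cells in any amounts that fit.

Posterior matching takes the cells to be consecutive intervals. Denote its MMSE by $D_n^{\rm pm}$. The greedy solutions in [3] are its relabelings, which have the same MMSE on our channels. Put $D_n^*=\inf_{\varphi\in\Phi_n}D_n$. We consider two problems.

- **Fixed horizon.** Given $k$ and $n$, how large can $D_n^{\rm pm}/D_n^*$ be on a $k$-ary symmetric channel?
- **Fixed channel.** Given a channel satisfying conditions 1–3, does $D_n^{\rm pm}/D_n^*$ stay bounded as $n\to\infty$?

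Let $Q$ be the quantile function of $W$. Then $U=F(W)$ is uniform and $W=Q(U)$ almost surely. For any encoder specified in terms of $U$, the map $f\mapsto\mathrm{mmse}(f(U)\mid Y^n)^{1/2}$ is a seminorm on $L^2[0,1]$. It vanishes on constants and is at most $\|f\|_2$. Posterior matching is such an encoder, and we write $|f|_n$ for its seminorm. Thus $D_n^{\rm pm}=|Q|_n^2$.

We also use the classical optimality of the monotone coupling: if $\hat W$ has quantile function $\hat Q$, then
$$\|Q-\hat Q\|_2^2\le\mathbb E(W-\hat W)^2.\tag{1}$$

This settles erasure channels. The erasure pattern is independent of $W$. Given a pattern with $m$ unerased symbols, the output of any $\varphi\in\Phi_n$ is uniform on $k^m$ values. By (1), the conditional MMSE is at least the squared distance from $Q$ to the step functions on $k^m$ equal intervals. Posterior matching reveals the first $m$ base-$k$ digits of $U$ and attains this distance. Hence $D_n^{\rm pm}=D_n^*$.

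## 3 Price of greed at a fixed horizon

In this section
$$P(y|x)=(1-\varepsilon)\mathbf 1\{y=x\}+\varepsilon/k,\qquad0<\varepsilon<1,$$
and $\Gamma_n(k,\varepsilon)$ is the supremum of $D_n^{\rm pm}/D_n^*$ over sources. Under any $\varphi\in\Phi_n$ the outputs are i.i.d. uniform, and
$$\pi_t=\varepsilon\,\pi_{t-1}+(1-\varepsilon)\,\pi_{t-1}(\,\cdot\mid\text{cell }Y_t).\tag{2}$$

### 3.1 Distortion of posterior matching

Let $G_n(u)=|\mathbf 1_{[0,u]}|_n^2$, and let $[x]_0^1$ denote $x$ clipped to $[0,1]$. By (2),
$$G_n(u)=\frac1k\sum_{y=0}^{k-1}G_{n-1}(g_y(u)),\qquad g_y(u)=\varepsilon u+(1-\varepsilon)[ku-y]_0^1 .$$
Also $G_n(u)=G_n(1-u)$ and $G_n(u)\le G_0(u)=u(1-u)$.

**Lemma 1.** *For integers $0\le i\le n$ and $u\in[0,1]$ with $\min(u,1-u)\le k^{-i}$,*
$$G_n(u)\le\mathrm{dist}(u,k^{-n}\mathbb Z)+2(i+1)\varepsilon k^{-i}.$$

*Proof.* We use induction on $n$. The case $n=0$ is clear. Let $d=\mathrm{dist}(u,k^{-n}\mathbb Z)$.

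Suppose $i=0$. Choose $y$ with $ku-y\in[0,1]$. Then $g_y(u)$ is within $\varepsilon$ of $ku-y$, and every other $g_{y'}(u)$ is within $\varepsilon$ of $0$ or $1$. Hence
$$G_n(u)\le\frac{k-1}k\,\varepsilon+\frac{kd+\varepsilon+2\varepsilon}k\le d+2\varepsilon .$$

Suppose $i\ge1$. By symmetry we may assume $u\le k^{-i}$. Then $(1-\varepsilon)ku\le g_0(u)\le ku$, and $g_y(u)=\varepsilon u$ for $y\ge1$. Hence
$$G_n(u)\le\varepsilon u+\frac{kd+\varepsilon ku+2i\varepsilon k^{1-i}}k\le d+2(i+1)\varepsilon k^{-i}.\qquad\square$$

### 3.2 Distortion of an arbitrary information-maximizing encoder

Fix $\varphi\in\Phi_n$ and view the output histories as the nodes of a $k$-ary tree of depth $n$. A node $v$ has posterior $\pi_v$ and mean $\mu_v$. Let $\mathsf I(v)$ be the smallest interval containing $\mu_z$ for all leaves $z$ of the subtree at $v$, and let $r(v)$ be its length. Define $\rho(v)\ge0$ by
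$$\rho(v)^2=\frac1\varepsilon\sum_{\text{leaves }z\text{ below }v}\mathrm{Var}(\pi_z).$$
At the root, $\rho^2=k^nD_n/\varepsilon$. Since $\rho^2$ is additive over children, every internal node $v$ has a *light* child $w$, meaning one with $\rho(w)\le\rho(v)/\sqrt k$.

The next lemma says that, because of the noise, the estimates below each child must nearly span the estimates below its parent.

**Lemma 2.** *Let $w$ be a child of $v$. If at least $N\ge1$ leaves below $v$ have $\mu_z\le a$ and at least $N$ have $\mu_z\ge b$, then*
$$b-a\le r(w)+2\rho(w)\sqrt{k/N}.$$

*Proof.* Let $v$ have height $h$, and let $\psi=\mathrm{dist}(\cdot,\mathsf I(w))^2$, which is convex. A leaf $z$ below $w$ has $\mathrm{Var}(\pi_z)\ge\int\psi\,d\pi_z$. Each posterior is the average of the posteriors at the leaves below it, and $\pi_w\ge\varepsilon\pi_v$ by (2). With Jensen's inequality, these facts give
$$\varepsilon\rho(w)^2\ge k^{h-1}\!\int\!\psi\,d\pi_w\ge\varepsilon k^{h-1}\!\int\!\psi\,d\pi_v\ge\frac\varepsilon k\sum_{z\text{ below }v}\psi(\mu_z).$$
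Thus $\min\mathsf I(w)-a$ and $b-\max\mathsf I(w)$ are each at most $\rho(w)\sqrt{k/N}$. $\square$

**Lemma 3.** *Every node satisfies $r(v)\le7\rho(v)$. A node of height $h\ge1$ also satisfies $r(v)\le200\rho(v)/\sqrt h$.*

*Proof.* At a leaf, $r=0$. At an internal node, apply Lemma 2 to a light child with $N=1$. By induction,
$$r(v)\le(7/\sqrt k+2)\rho(v)\le7\rho(v).$$
Applying Lemma 2 to an arbitrary child $w$ now gives
$$r(v)\le(7+2\sqrt k)\rho(w)\le7\sqrt k\,\rho(w).\tag{3}$$

Put $j=\lceil h/2\rceil$ and take any descending path $v=v_0,\dots,v_j$. The $j(k-1)$ children that leave this path have disjoint subtrees. By (3), each has $\rho^2\ge r(v_j)^2/(49k)$. Summing gives $r(v_j)\le14\rho(v)/\sqrt h$.

Choose the path toward a leaf of least mean, and then toward a leaf of greatest mean. It follows that at least $N=k^{\lfloor h/2\rfloor}\ge h/2$ leaves have means within $14\rho(v)/\sqrt h$ of each endpoint of $\mathsf I(v)$. For a light child $w$, Lemma 2 yields
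$$r(v)\le r(w)+31\rho(v)/\sqrt h.$$
Iterate along light children and use $(i+1)(h-i)\ge h$ for $0\le i<h$. This gives
$$r(v)\le\frac{31\rho(v)}{\sqrt h}\sum_{i\ge0}2^{-i/2}\sqrt{i+1}.$$
By Cauchy–Schwarz, the sum is at most $(1-2^{-1/2})^{-3/2}<6.4$. $\square$

These lemmas determine the worst price.

**Theorem 1.** *Let $k\ge2$ and $n\ge2$. Then*
$$\Gamma_n(k,\varepsilon)\le10^6\,\frac{k^{n-1}}n\quad\text{for }0<\varepsilon<1,\qquad\Gamma_n(k,\varepsilon)\ge\frac{k^{n-1}}{27n}\quad\text{for }0<\varepsilon\le k^{1-n}.$$
*The lower bound holds even if the sources are required to have a smooth positive density on a bounded interval.*

*Proof.* For the upper bound, fix $\varphi\in\Phi_n$ and put $\rho^2=k^nD_n/\varepsilon$. Order the leaf means as $m_1\le\dots\le m_{k^n}$. The quantile function $\hat Q$ of $\mu_n$ is a step function with jump $m_{i+1}-m_i$ at $ik^{-n}$. By Lemma 3, the jumps have total size
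$$R\le200\rho/\sqrt n.$$

Let $N=k^{n-1}$, so that $N\ge k(n-1)$. The jumps located in $[1/k,1-1/k]$ have total size $R'=m_{k^n-N+1}-m_N$. Lemmas 2 and 3, applied to a light child of the root, give
$$R'\le\frac{200\rho}{\sqrt{k(n-1)}}+\frac{2\rho}{\sqrt N}\le\frac{202\rho}{\sqrt{k(n-1)}}.$$
Use Lemma 1 with $i=0$ for these jumps and with $i=1$ for the others. The triangle inequality gives
$$|\hat Q|_n\le R'\sqrt{2\varepsilon}+R\sqrt{4\varepsilon/k}\le804\sqrt{k^{n-1}D_n/n}.$$
By (1), $|Q-\hat Q|_n\le\sqrt{D_n}$. Since $k^{n-1}\ge n$, we obtain $D_n^{\rm pm}\le805^2k^{n-1}D_n/n$.

For the lower bound, let $j=\lfloor k/2\rfloor$, $\theta=j/k\in[1/3,1/2]$ and $a=k^{1-n}\ge\varepsilon$. We first estimate the indicator of the event $B=\{U\le\theta\}$.

After one step of posterior matching, the probability of $B$ is $\varepsilon\theta$ with probability $1-\theta$, and $1-\varepsilon(1-\theta)$ otherwise. A posterior probability that starts at $u\le2a/3$ is a martingale and stays at most $2/3$ for $n-1$ steps. So $G_{n-1}(u)\ge u/3$ for such $u$, and
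$$G_n(\theta)\ge\tfrac23\theta(1-\theta)\varepsilon\ge\tfrac4{27}\varepsilon .$$

Now change the first step. Any values $u_y\in[\varepsilon,1-\varepsilon]$ with average $\theta$ can be made the posterior probabilities of $B$. It suffices to let $B$ occupy the fraction $(u_y-\varepsilon\theta)/(1-\varepsilon)$ of cell $y$. Take $u_y=a$ for $k-j$ outputs and $u_y=1-a$ for the other $j$. If $k$ is odd, replace one value $1-a$ by $1-2a$. These values have average $\theta$ and lie in $[a,1-a]$.

Use posterior matching in the remaining steps. Lemma 1 gives $G_{n-1}(a)\le2n\varepsilon a$ and $G_{n-1}(2a)\le2n\varepsilon ka$. The exceptional output has probability $1/k$, so the MMSE is at most $4n\varepsilon a$. The ratio of the two MMSEs is therefore at least $1/(27na)$.

Finally, approximate $\mathbf 1_{(\theta,1]}$ in $L^2$ by smooth functions $Q$ with $Q'>0$, and take $W=Q(U)$. Both encoders are specified in terms of $U$, so both MMSEs converge. $\square$

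## 4 Exponential price on a fixed channel

In Theorem 1 the worst noise level and source depend on $n$. We now remove this dependence by using another channel that satisfies conditions 1–3.

Put $\eta=1/(10k)$. The output of the *pair channel* is an ordered pair $(i,j)$ of distinct input symbols, with
$$P((i,j)\mid x)=\frac{(1-\eta)\mathbf 1\{x=i\}+\eta\mathbf 1\{x=j\}}{k-1}.$$
The receiver sees the input and a uniformly chosen decoy, and the input comes first with probability $1-\eta$.

Under an information-maximizing encoder, the output is uniform over the pairs. Suppose a set $B$ has posterior probability $u$ and occupies the fraction $f_x$ of cell $x$. The encoder may choose any $f_x\in[0,1]$ with average $u$. After output $(i,j)$, the probability of $B$ is
$$u'=(1-\eta)f_i+\eta f_j.\tag{4}$$
We say that the encoder *packs* $B$ if at most one $f_x$ lies strictly between $0$ and $1$. Posterior matching packs every half-line. In this section $\gamma=0.4/\sqrt k$, and $o(1)$ refers to $k\to\infty$.

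**Lemma 4.** *For all sufficiently large $k$, if $B$ has probability $\eta$, there is an information-maximizing encoder for which the first time $\tau$ with $\pi_\tau(B)\in\{0,1\}$ satisfies $\mathbb E\gamma^{-\tau}\le k^{0.6}$.*

*Proof.* Replace $B$ by its complement whenever necessary, so that the state $u=\pi_t(B)$ lies in $[0,1/2]$. Put
$$\mathsf A=[(1-1/k)\eta,\ \eta],\qquad\mathsf M=[(1-2/k)/10,\ 1/10].$$
Define $a$ by $(1-\eta)(1-a)=1-1/k$, so that $\eta<a<1/k$.

The encoder packs $B$ unless $u\in\mathsf M$. If $u\in\mathsf M$, it fills as many cells as possible to the level $1-a$, puts the remainder in one further cell, and leaves the other cells empty. Define
$$\Psi(u)=\begin{cases}k^{-0.6}&u=0,\\ 1&u\in\mathsf A,\\ 4&u\in(0,1/k)\setminus\mathsf A,\\ k^{-0.05}&u=1/k,\\ 0.35\sqrt k&u\in\mathsf M,\\ 1.5\sqrt k&\text{otherwise.}\end{cases}$$
We check from (4) that $\mathbb E\Psi(u')\le\gamma\Psi(u)$ for all $u>0$ when $k$ is large.

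- *Case $u=1/k$.* The next state is $\eta$ with probability $2/k$, and $0$ otherwise. So $\mathbb E\Psi(u')\le2/k+k^{-0.6}$, while $\gamma\Psi(u)=0.4k^{-0.55}$.

- *Case $0<u<1/k$.* Before complementing, the next state is $(1-\eta)ku$ or $\eta ku$, each with probability $1/k$, and $0$ otherwise. If $u\in\mathsf A$, the first of these lies in $\mathsf M$. Then $\mathbb E\Psi(u')\le(0.35+o(1))/\sqrt k$, while $\gamma\Psi(u)=0.4/\sqrt k$. If $u\notin\mathsf A$, then $\mathbb E\Psi(u')\le(1.5+o(1))/\sqrt k$, while $\gamma\Psi(u)=1.6/\sqrt k$.

- *Case $u\in\mathsf M$.* A fraction $0.1+o(1)$ of the cells is filled. The output types (filled, empty), (empty, filled), (filled, filled) and (empty, empty) lead respectively to $1/k$, to $\eta(1-a)\in\mathsf A$, to $a$ and to $0$. The remaining cell appears with probability at most $2/k$ and contributes $o(1)$. So $\mathbb E\Psi(u')\le0.09+4(0.01)+o(1)$, while $\gamma\Psi(u)=0.14$.

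- *All other $u$.* A full cell and an empty cell appear together with probability at most $1/2+o(1)$, and they lead to $\eta$. The other outputs contribute $o(1)$. So $\mathbb E\Psi(u')\le0.5+o(1)$, while $\gamma\Psi(u)=0.6$.

The error terms are uniform in $u$. Hence $\gamma^{-(t\wedge\tau)}\Psi(u_{t\wedge\tau})$ is a supermartingale starting at $1$. Since $\Psi\ge k^{-0.6}$, monotone convergence gives the claim. $\square$

Applying this procedure at successively smaller scales beats posterior matching.

**Theorem 2.** *Fix a sufficiently large $k$. On the pair channel, for every source of bounded support, there are constants $c_1,c_2>0$ and one encoder, information-maximizing at every horizon, whose MMSE $D_n$ satisfies*
$$D_n\le c_1(0.16/k)^{n/2},\qquad\text{whereas}\qquad D_n^{\rm pm}\ge c_2(0.17/k)^{n/2},$$
*for all $n$. In particular, $D_n^{\rm pm}/D_n^*\ge(c_2/c_1)(17/16)^{n/2}$.*

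*Proof.* Under posterior matching, the first output is $(k-1,0)$ with positive probability. The posterior then has masses $1-\eta$ and $\eta$ on the two extreme cells. Since $F$ is continuous, these cells are at a distance $d>0$. Let $B$ be a half-line that separates them. Every later posterior has variance at least $d^2u(1-u)$, where $u$ is its mass on $B$.

Up to complementation, the state $\eta$ moves to $(1-\eta)/10$ with probability $1/k$. From there it returns to $\eta$ with probability at least $2(0.1)(0.9)-o(1)\ge0.17$. Thus $D_{2m+1}^{\rm pm}$ is at least a positive constant times $(0.17/k)^m$. Since the MMSE is nonincreasing in $n$, the lower bound follows.

The better encoder works in rounds. At the start of a round, let $R$ be the length of the smallest interval that carries the posterior. Make one posterior matching step, which cuts this interval into cells of lengths $r_x$ with sum $R$. Let $(i,j)$ be the output.

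If $\max(r_i,r_j)>k^{-0.3}R$, end the round. At most $k^{0.3}$ cells are this long, so this happens with probability at most $2k^{-0.7}$. Otherwise apply Lemma 4 with $B$ equal to cell $j$, and end the round when the posterior is carried by one of the two cells.

Let $T$ be the duration of the round and $R'$ the next value of $R$. Since $\mathbb E(r_i+r_j)=2R/k$, for large $k$ we have
$$\mathbb E[\gamma^{-T}R'^2]\le\gamma^{-1}\Big(2k^{-0.7}+k^{0.6}\cdot k^{-0.3}\cdot\frac2k\Big)R^2=10k^{-0.2}R^2\le\frac{R^2}2 .$$
Also $\mathbb E\gamma^{-T}\le k^{0.6}/\gamma$.

Let round $m\ge0$ start at time $t_m$ with length $R_m$. Then $\mathbb E[\gamma^{-t_m}R_m^2]\le2^{-m}R_0^2$. For $t_m\le n<t_{m+1}$, the posterior variance at time $n$ is at most $R_m^2$. Therefore
$$\gamma^{-n}D_n\le\sum_{m\ge0}\mathbb E[\gamma^{-t_{m+1}}R_m^2]\le2k^{0.6}R_0^2/\gamma.\qquad\square$$

## 5 Bounded price on the binary symmetric channel

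We return to the channel of Section 3 with $k=2$, whose crossover probability is $\varepsilon/2$. Let $\xi_1,\xi_2,\dots$ be i.i.d. uniform on $\{\varepsilon,2-\varepsilon\}$, and put $S_t=\xi_1\cdots\xi_t$ with $S_0=1$. Define
$$V_n(u)=\mathbb E\min\{uS_n,S_0,\dots,S_n\},\qquad0\le u\le1.$$
For a law $\pi$, let $\bar\pi(a)$ be the mass of the half-line that starts at $a$ and points away from the mean of $\pi$. We will compare both $D_n^{\rm pm}$ and $D_n^*$ with
$$J_n=\int_{\mathbb R}|a-\mu_0|\,V_n(\bar\pi_0(a))\,da.$$

Let $s\in(0,1)$ minimize $\mathbb E\xi_1^s$, and let $\lambda\in(1/2,1)$ be the minimum. Put
$$\kappa_n=\lambda^n(n+1)^{-3/2},\qquad\Delta=\ln\frac{2-\varepsilon}\varepsilon .$$
Under the law $\tilde{\mathbb P}$ that reweights each step by $\xi^s/\lambda$, the variable $\ln\xi$ has mean $0$ and variance $\sigma^2=\ln(1/\varepsilon)\ln(2-\varepsilon)$.

To track the dependence on $\varepsilon$, we write $x\lesssim y$ if $x\le\Lambda^cy$ for an absolute constant $c$, where
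$$\Lambda=2+\Delta+\Delta^{-1}+\sigma^{-2}+s^{-1}+(1-s)^{-1}+e^{s\Delta}.$$
The equation for the minimizer is $e^{s\Delta}=L/\ln(2-\varepsilon)$, with $L=\ln(1/\varepsilon)$. Hence, as $\varepsilon\to0$,
$$\Lambda=O(L),\qquad2\lambda=(2-\varepsilon)^s(1+e^{-s\Delta})=1+O\Big(\frac{\ln L}L\Big).\tag{5}$$

### 5.1 Random walk estimates

The next lemma uses standard methods of fluctuation theory. Estimates of order $\kappa_n$ occur for branching processes in a random environment [9], and logarithmic barriers are familiar from Bramson's work [10]. We include the proof because we need uniformity in $u$ and control of the constants.

**Lemma 5.** *For $n\ge0$ and $0\le u\le1$,*
$$u\kappa_n\lesssim V_n(u)\lesssim u^{s/2}\kappa_n.\tag{6}$$
*Moreover, there is a positive integer $N\lesssim1$, depending only on $\varepsilon$, with the following property. Put $\bar t=\min(t,n-t)$ and $b_t=\min(1,N/\bar t)^{12/s}$, with $b_0=b_n=1$. Then*
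$$\mathbb E\min\{uS_n,b_0S_0,\dots,b_nS_n\}\ge\tfrac12V_n(u).\tag{7}$$

*Proof.* For $z\ge0$, let $\mathbb P_z$ be the law of the walk $\omega_t=z+\ln S_t$. Let $E_n$ be the event that $\omega_0,\dots,\omega_n\ge0$. Then
$$V_n(u)=\int_0^\infty e^{-z}\,\mathbb P_z\big(E_n,\ \omega_n\ge\ln(1/u)\big)\,dz.\tag{8}$$

*Proof of (6).* For $n\ge1$, stop $\ln S_t$ when it leaves $[-z,\sqrt n]$. Under $\tilde{\mathbb P}$, optional stopping shows that it leaves at the top with probability at most $(z+\Delta)/\sqrt n$. It also bounds the mean exit time by $(z+\Delta)(\sqrt n+\Delta)/\sigma^2$. Markov's inequality then gives
$$\tilde{\mathbb P}_z(E_n)\lesssim(1+z)/\sqrt{n+1}.$$
The same bound holds for the walk with negated steps. The point probabilities of $\ln S_n$ under $\tilde{\mathbb P}$ are binomial, so they are $\lesssim(n+1)^{-1/2}$.

Apply the survival bound to the first $\lfloor n/3\rfloor$ steps, and to the last $\lfloor n/3\rfloor$ steps read backwards. Apply the point bound to the middle steps. Undoing the reweighting gives, for $y\ge0$,
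$$\mathbb P_z(E_n,\ \omega_n=y)\lesssim(1+z)(1+y)e^{s(z-y)}\kappa_n.\tag{9}$$
The possible endpoints are spaced $\Delta$ apart, so summation gives
$$\mathbb P_z(E_n,\ \omega_n\ge y)\lesssim(1+z)e^{sz-sy/2}\kappa_n.\tag{10}$$
With (8), this proves the upper bound in (6).

A sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. Thus, for $n\ge1$,
$$\mathbb P_0(E_n)\ge\frac1n\mathbb P(S_n\ge1)\ge\frac{\lambda^ne^{-s\Delta}}n\,\tilde{\mathbb P}(0\le\ln S_n<\Delta)\gtrsim\kappa_n.\tag{11}$$
The last probability is that of a binomial variable with parameters $n$ and $q\ge1/2$ being equal to $\lceil nq\rceil$. It is at least one third of the probability of the mode, and hence at least an absolute constant times $n^{-1/2}$. Since $V_n(u)\ge u\,\mathbb P_0(E_n)$, the lower bound in (6) follows. The case $n=0$ is immediate.

*Proof of (7).* Fix $z_0\in[0,\Delta)$. Consider the nonnegative paths with $\omega_0\in z_0+\Delta\mathbb Z$, and give each the weight $2^{-n}e^{-\omega_0}$. By (11), their total weight is $\gtrsim e^{-z_0}\kappa_n$.

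Apply (9) up to time $t$ and (10) afterwards, and sum over $\omega_0$ and $\omega_t$. The paths with $\omega_t<\ln(1/b_t)$ have weight
$$\lesssim e^{-z_0}\big(1+\ln(1/b_t)\big)^3\kappa_t\kappa_{n-t}.$$
There are no such paths when $\bar t\le N$. The sum over the other $t$ is
$$\lesssim e^{-z_0}\kappa_n\sum_{i>N}i^{-3/2}\big(1+\ln(i/N)\big)^3\lesssim e^{-z_0}\kappa_nN^{-1/2}.$$
So, for a suitable $N\lesssim1$, the event $\{\omega_t\ge\ln(1/b_t)\text{ for all }t\}$ carries at least half of the total weight.

The FKG inequality [11] states that increasing events on a finite distributive lattice are nonnegatively correlated under any positive weight $m$ with $m(\omega\vee\omega')m(\omega\wedge\omega')\ge m(\omega)m(\omega')$. Our paths form a distributive lattice under pointwise maximum and minimum, and their weight satisfies this condition with equality. We apply the inequality with $\omega_0$ bounded above and let the bound tend to infinity.

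The barrier event and the event $\{\omega_n\ge\ln(1/u)\}$ are both increasing. Hence their intersection has at least half the weight of the latter event. Integrating over $z_0$, as in (8), gives (7). $\square$

### 5.2 Distortion of an arbitrary information-maximizing encoder

Posterior mass that survives in a tail causes distortion only if the posterior mean stays away from it. The next lemma charges the movements of the mean to the MMSE at earlier times. For $0<\beta\le1$ and a law $\pi$ with mean $\mu$, put
$$Z_\beta(\pi)=\int|a-\mu|\min\{1,\bar\pi(a)/\beta\}\,da.$$
In particular, $Z_1(\pi)=\mathrm{Var}(\pi)/2$.

**Lemma 6.** *For $n\ge1$ there are positive weights $\theta_1,\dots,\theta_n$, depending only on $n$ and $\varepsilon$ and with sum at most $1$, such that for every source, every $\varphi\in\Phi_n$ and every $\beta\in(0,1]$,*
$$\int|a-\mu_0|\,V_n\big(\min\{1,\bar\pi_0(a)/\beta\}\big)\,da\ \lesssim\ \mathbb EZ_\beta(\pi_n)+\sum_{t=1}^n\theta_t\,\kappa_{n-t+1}D_{t-1}.$$

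*Proof.* Take $N$ and $b_t$ from Lemma 5, and put $\theta_t=b_t^{s/6}/(6N)$. These weights have sum at most $1$, because $\sum_t\min(1,N/\bar t)^2\le4N+2$. For $x\ge0$ define
$$H_t(x)=\mathbb E\min\Big\{\frac{xS_n}{S_t},\ \min_{t\le r\le n}\frac{b_rS_n}{S_r}\Big\}.$$
Each $H_t$ is concave and nondecreasing, and $H_n(x)=\min(x,1)$. Dropping one term from the minimum gives $H_{t-1}(x)\le\mathbb EH_t(x\xi_1)$. Reversing the order of the $\xi$'s and using Lemma 5 gives
$$H_0(x)\ge\tfrac12V_n(\min(x,1)),\qquad H_t(x)\le V_{n-t}(b_t)\lesssim\theta_t^3\kappa_{n-t+1}\quad(t\ge1).\tag{12}$$

Fix $a\ne\mu_0$, and let $B$ be the half-line from $a$ that points away from $\mu_0$. By (2), each step multiplies $\pi_t(B)$ by a factor in $[\varepsilon,2-\varepsilon]$ of conditional mean $1$. Among such factors, $\xi_1$ minimizes the expectation of every concave function. Therefore $H_t(\pi_t(B)/\beta)$ is a submartingale.

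Stop it at the first $t$ for which $|\mu_t-\mu_{t-1}|>\theta_t|a-\mu_0|/2$. If there is no such $t$, then $|\mu_n-\mu_0|\le|a-\mu_0|/2$. In that case $\pi_n(B)=\bar\pi_n(a)$ and $|a-\mu_0|\le2|a-\mu_n|$. Optional stopping thus gives
$$\begin{aligned}|a-\mu_0|\,H_0\Big(\frac{\bar\pi_0(a)}\beta\Big)\le{}&2\,\mathbb E\Big[|a-\mu_n|\min\Big\{1,\frac{\bar\pi_n(a)}\beta\Big\}\Big]\\&+\sum_{t=1}^nV_{n-t}(b_t)\,|a-\mu_0|\ \mathbb P\Big(|a-\mu_0|<\frac{2|\mu_t-\mu_{t-1}|}{\theta_t}\Big).\end{aligned}$$
After integration over $a$, the right side becomes
$$2\,\mathbb EZ_\beta(\pi_n)+4\sum_{t=1}^n\theta_t^{-2}V_{n-t}(b_t)\,\mathbb E(\mu_t-\mu_{t-1})^2.$$
The claim follows from (12) and $\mathbb E(\mu_t-\mu_{t-1})^2\le D_{t-1}$. $\square$

We next bound the earlier MMSEs by the final one. The proof feeds Lemma 6 back into itself.

**Lemma 7.** *There is a finite $A(\varepsilon)\ge1$ such that, for every source, every $\varphi\in\Phi_m$ and all $0\le t\le m$,*
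$$\kappa_{m-t}D_t\le A(\varepsilon)D_m.$$
*As $\varepsilon\to0$, one may take $A(\varepsilon)=\varepsilon^{-1}\exp(O((\ln L)^2))$.*

*Proof.* We first show that, for any source and any $\varphi\in\Phi_h$,
$$Z_\beta(\pi_0)\le197\cdot2^hD_h/\varepsilon\qquad\text{whenever }2^h\beta\ge1.\tag{13}$$
Let $\mathsf I$ be the interval spanned by the final posterior means, and let $r$ be its length. Then $\mu_0\in\mathsf I$, and Lemma 3 gives $r^2\le49\cdot2^hD_h/\varepsilon$. The range $|a-\mu_0|\le2r$ contributes at most $4r^2$ to $Z_\beta(\pi_0)$. Outside this range, $|a-\mu_0|\le2\,\mathrm{dist}(a,\mathsf I)$. The rest therefore contributes at most $\beta^{-1}\mathbb E\,\mathrm{dist}(W,\mathsf I)^2\le2^hD_h$. This proves (13).

Taking $\beta=1$ in (13) gives
$$\kappa_mD_0/D_m\le394(2\lambda)^m/\varepsilon.\tag{14}$$
Fix $m_0$. Let $A$ be the supremum of $\kappa_mD_0/D_m$ over all sources, all $0\le m\le m_0$ and all $\varphi\in\Phi_m$. Then $1\le A<\infty$ by (14). Applying this definition to each posterior at time $t$ and averaging gives
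$$\kappa_{m-t}D_t\le AD_m\qquad(t\le m\le m_0).\tag{15}$$
It remains to bound $A$ independently of $m_0$.

For an integer $\ell\ge1$, put $\beta=\varepsilon^\ell$ and $h=\lceil\ell\log_2(1/\varepsilon)\rceil$. Suppose $m=\ell+n+h\le m_0$ with $n\ge1$. Apply Lemma 6 to the source $\pi_\ell$ and the next $n$ steps. By (2), $\pi_\ell\ge\beta\pi_0$. With (6), this shows that the left side in Lemma 6 is
$$\gtrsim\kappa_n\int(w-\mu_\ell)^2\,\pi_0(dw)\ge\kappa_nD_0 .$$
Average over $Y^\ell$. Bound the first term on the right by applying (13) to the last $h$ steps, and bound the second by (15). Since $\kappa_j/\kappa_{j+h}\le(h+1)^{3/2}\lambda^{-h}$, we obtain
$$\kappa_nD_0\lesssim\Big(\frac{2^h}\varepsilon+(h+1)^{3/2}\lambda^{-h}A\Big)D_m.$$

Now $\kappa_m\le\lambda^{\ell+h}\kappa_n$, and (14) covers the horizons $m\le\ell+h$. So, for an absolute constant $c$,
$$A\le\Lambda^c\Big(\frac{(2\lambda)^{\ell+h}}\varepsilon+(h+1)^{3/2}\lambda^\ell A\Big).$$
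Choose $\ell$, depending only on $\varepsilon$, such that $\Lambda^c(h+1)^{3/2}\lambda^\ell\le1/2$. Then $A\le2\Lambda^c(2\lambda)^{\ell+h}/\varepsilon$ for every $m_0$.

As $\varepsilon\to0$, (5) allows $\ell=O(\ln L)$ and $h=O(L\ln L)$. It then gives $(2\lambda)^{\ell+h}=\exp(O((\ln L)^2))$. $\square$

Lemmas 6 and 7 yield a guarantee for posterior matching at every horizon.

**Theorem 3.** *For the BSC with crossover probability $\varepsilon/2\in(0,1/2)$, there is a finite $M(\varepsilon)$ such that, for every source and every $n\ge1$,*
$$\frac{J_n}{M(\varepsilon)}\le D_n^*\le D_n^{\rm pm}\le4J_n.$$
*Moreover, as $\varepsilon\to0$,*
$$\frac1{54\,\varepsilon\,(1+\log_2(1/\varepsilon))}\le\sup_n\Gamma_n(2,\varepsilon)\le\frac1\varepsilon\exp\Big(O\big((\ln\ln(1/\varepsilon))^2\big)\Big).$$

*Proof.* Lemma 6 with $\beta=1$ and Lemma 7 give $J_n\lesssim A(\varepsilon)D_n$ for every $\varphi\in\Phi_n$. This proves the first inequality with $M(\varepsilon)\lesssim A(\varepsilon)$.

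For posterior matching we compare posterior tails with a random walk, an idea used in [7]. Fix $a$, and let $x_t(a)$ be the smaller of the posterior masses on the two sides of $a$. The lighter side lies within one cell, up to a null set. Given the past, its mass is therefore multiplied by $\varepsilon$ or $2-\varepsilon$ with equal probability. Thus $x_t\le\min(1,x_{t-1}\xi_t)$ with i.i.d. factors $\xi_t$. Iterating and reversing the order of the factors gives
$$\mathbb Ex_n(a)\le V_n(x_0(a))\le V_n(\bar\pi_0(a)).$$

For all real $w$ and $m$, we have $(w-m)^2\le4\big|\int_m^w|a-\mu_0|\,da\big|$. Take $m$ to be a median of $\pi_n$ and integrate over $w$ with respect to $\pi_n$. This gives
$$\mathrm{Var}(\pi_n)\le4\int|a-\mu_0|\,x_n(a)\,da.$$
Taking expectations proves $D_n^{\rm pm}\le4J_n$.

The upper bound on $\sup_n\Gamma_n(2,\varepsilon)$ now follows from Lemma 7 and (5). The lower bound is Theorem 1 with $n=1+\lfloor\log_2(1/\varepsilon)\rfloor$. $\square$

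The three conditions of [3] thus allow quite different behavior beyond one step. The greedy encoder is exactly optimal on erasure channels, optimal up to a noise-dependent constant on the BSC, and exponentially suboptimal on large pair channels. We have not determined whether the price stays bounded in $n$ on a fixed $k$-ary symmetric channel with $k\ge3$.
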